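# Target Networks Stabilize Off-policy Bootstrapping with Wide Neural Networks under Smooth Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a target network makes expected off-policy temporal difference updates converge for infinitely wide ReLU networks on continuous state-action spaces. We require that the next state-action pair is a continuously differentiable, possibly random, function of the current one, and that the data have a continuous positive density near the bootstrapped pairs. For every discount factor, every sufficiently long fixed update window then gives uniform convergence to the exact value function on those pairs. The result covers deterministic dynamics and deterministic policies, where density ratios are infinite. It uses no Bellman completeness, projection, truncation or regularization. Differentiability cannot be weakened to Lipschitz continuity: we construct a Lipschitz task, smooth except at one point, on which every window diverges exponentially. We also give a high-probability error bound for finite networks trained on finite datasets, and extend the convergence theorem to soft Q-learning and, under a margin condition, to Q-learning.

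## 1 Introduction

Deep reinforcement learning usually estimates values by taking a fixed number of gradient steps toward bootstrapped labels, refreshing the target network that produces the labels, and repeating (Mnih et al., 2015). With off-policy data, this procedure contains all three elements of the deadly triad, and even its linear versions can diverge (Baird, 1995; Tsitsiklis & Van Roy, 1997). The question is whether a large network and a slowly refreshed target are enough to prevent divergence.

Che et al. (2024) gave a positive answer for linear models that can interpolate a finite dataset. Their condition is that extrapolation from training inputs to bootstrapped inputs is non-expansive, which holds when every bootstrapped pair is also a training input. They left neural networks as the main open direction. The essential difficulty appears in continuous spaces. There, pairs do not repeat, and no finite number of gradient steps fits all functions accurately. A wide network acts as a smoother whose weights have both signs, so one Bellman backup followed by one fit can enlarge the maximum error. Mean squared error is no easier to control. A deterministic policy with continuous actions, for example, bootstraps on a set of data probability zero.

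We show in Section 3 that a target network nevertheless stabilizes learning whenever the dynamics are continuously differentiable. The reason is a cancellation across backups. A long window makes the smoother local, and differentiable dynamics are locally linear. A sequence of backups and fits therefore acts like a convolution of linearly transformed kernels. Although each kernel can be expansive, the norm of their convolution grows more slowly than the discount shrinks it. The window does not depend on the reward or on the desired accuracy, and the limit has no bias.

The same section shows that both ingredients are needed. Any prescribed finite set of windows fails on some infinitely differentiable task. On a single Lipschitz task with uniform data, all windows fail. Thus over-parameterization and a target network do not resolve the deadly triad in continuous spaces without some regularity of the dynamics.

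Section 4 transfers the guarantee to a finite ReLU network trained on a fixed dataset. Section 5 treats control. All proofs are in the appendix.

## 2 Background

**Notation.** The state-action space is $X=\mathbb T^d\times Z$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $Z$ is finite. Continuous coordinates of states and actions lie in $\mathbb T^d$, discrete ones lie in $Z$, and $x+u$ shifts the continuous coordinates by $u\in\mathbb R^d$. We write $\|f\|$ for the supremum norm, $\|f\|_Y$ for the supremum over $Y\subseteq X$, and $\|f\|_\beta$ for the $\beta$-Hölder norm. For an operator $B$ on $C(X)$, $\|B\|$ is its norm and $\|B\|_Y=\sup_{\|f\|\le1}\|Bf\|_Y$.

**Markov Decision Process.** The mean reward $r$ is continuous and the discount factor is $\gamma\in(0,1)$. Let $x'$ be the pair that follows $x$ when the next action is drawn from the target policy $\pi$. Put $Pf(x)=\mathbb E[f(x')\mid x]$. The value function is $q_\pi=(I-\gamma P)^{-1}r$.

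**Assumption 2.1 (smooth dynamics).** There are Borel probability measures $\nu_x$ on $C^1(X,X)$, continuous in $x$ in total variation, such that
$$Pf(x)=\int f(F(x))\,\nu_x(dF).$$

The assumption includes deterministic $C^1$ dynamics with a deterministic $C^1$ policy. The maps may be non-invertible or chaotic. It includes dynamics that are $C^1$ for each value of an independent noise variable of arbitrary law, combined with continuous action probabilities on a finite action set. Taking the maps $F$ to be constant includes every transition kernel that is continuous in total variation.

**Offline Value Prediction.** Training inputs are drawn from a bounded probability density $\rho$ on $X$, which need not be stationary for any policy.

**Assumption 2.2 (successor coverage).** There is a closed set $Y$ such that $\Pr(x'\in Y\mid x)=1$ for all $x$, and $\rho$ is continuous and positive on a neighborhood of $Y$.

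Errors are measured on $Y$, which can be enlarged by any compact set near which $\rho$ is continuous and positive. The density may vanish elsewhere. Transitions from outside its support never enter the updates, so the torus can simply be a container for a bounded physical domain. The law of $x'$ may be singular with respect to $\rho$.

**Neural Function Approximation.** Encode the continuous coordinates by the unit vector
$$\phi(x)=(2d)^{-1/2}\big(\sqrt d,\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d\big).$$
For each element of $Z$ we use a separate network of even width $N$,
$$q(x;W)=\frac1{\sqrt N}\sum_{i=1}^N c_i\,\big(w_i^\top\phi(x)\big)_+ .\tag{1}$$
Half of the units have independent standard Gaussian weights and $c_i=1$. The other half copy these weights and have $c_i=-1$, so the initial output is zero. The weights $w_i$ are trained.

**Over-parameterization.** As $N\to\infty$, gradient descent is governed by the neural tangent kernel (Jacot et al., 2018). Our analysis applies to the following class of kernels.

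**Definition 2.3.** A continuous kernel $k$ on $X$ has *order* $p>d$ if it vanishes between different tori and, on each torus, the operator $K_0f=\int k(\cdot,y)f(y)\,dy$ satisfies $K_0e^{ij\cdot x}=e^{ij\cdot x}/\ell(j)$ for $j\in\mathbb Z^d$. Here $\ell:\mathbb R^d\to(0,\infty)$ is smooth and even, and
$$|\partial^\alpha\ell(\xi)|\le C_\alpha(1+|\xi|)^{p-|\alpha|}\ \text{ for all }\alpha,\qquad \lim_{|\xi|\to\infty}\ell(\xi)/|\xi|^p=c>0 .$$

Periodic Matérn kernels belong to this class, and so does the ReLU tangent kernel.

**Proposition 2.4.** *The tangent kernel of the network (1) has order $p=d+1$.*

We write $Kf=K_0(\rho f)$. This operator is compact, and its spectrum lies in $[0,\lambda_{\max}]$, where $\lambda_{\max}$ is its largest eigenvalue on $L^2(\rho)$. Throughout, the learning rate is a constant with $0<\eta<1/\lambda_{\max}$. For the network (1), every $\eta\le1$ qualifies.

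## 3 Over-parameterized Target TD in Continuous Spaces

### 3.1 Convergence of Expected Updates

With update window $m$, the expected update of over-parameterized target TD is
$$q_{t+1}=q_t+\eta K\big(r+\gamma Pq_{m\lfloor t/m\rfloor}-q_t\big),\qquad q_0=0 .\tag{2}$$
The case $m=1$ is ordinary TD. We denote the $n$-th target network by $Q_n=q_{nm}$.

**Theorem 3.1.** *Let $\gamma\in(0,1)$, and suppose that*

- *the dynamics and data satisfy Assumptions 2.1 and 2.2;*
- *the kernel has order $p$.*

*Then there are $\bar m$ and $C$ such that, for every window $m\ge\bar m$ and every continuous reward,*
$$\sup_n\|Q_n-q_\pi\|_Y\le C\|q_\pi\|\qquad\text{and}\qquad\lim_{n\to\infty}\|Q_n-q_\pi\|_Y=0 .$$
*If $q_\pi$ is $\beta$-Hölder, with $0<\beta\le1$ and $\beta<p/2$, then for $n\ge1$,*
$$\|Q_n-q_\pi\|_Y\le C_\beta\|q_\pi\|_\beta\Big(\frac1n+\frac1{(nm)^{\beta/p}}\Big).\tag{3}$$
*The numbers $\bar m$, $C$ and $C_\beta$ do not depend on $r$, $m$ or $n$.*

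**Remark 3.2.** Gradient descent on the true labels $q_\pi$ satisfies the bound $O(t^{-\beta/p})$ after $t$ steps; see (9). Off-policy bootstrapping preserves this exponent. The Hölder hypothesis is mild. For example, it holds if the reward is $\beta$-Hölder and the dynamics are deterministic with a Lipschitz constant $L$ satisfying $\gamma L^\beta<1$.

### 3.2 Why a Finite Window Suffices

Define
$$A=(I-\eta K)^m,\qquad S=I-A,\qquad U=A+\gamma SP .$$
The error $e_n=Q_n-q_\pi$ satisfies $e_{n+1}=Ue_n$. On a finite dataset, Che et al. (2024) choose $m$ so that the analogue of $A$ is small. Here the eigenvalues of $K$ accumulate at zero, so $\|A\|\ge1$ for every $m$. We instead use the factorization
$$z-U=(z-A)(I-\gamma G_zP),\qquad G_z=(z-A)^{-1}S .\tag{4}$$

The proof in A.2 has three steps. First, for large $m$, and uniformly over the relevant complex numbers $z$, the operator $G_z$ is close on $Y$ to a local convolution. Its Fourier multiplier has modulus at most $\kappa$, for a fixed $\kappa<1/\gamma$. Second, linearizing the dynamics turns $(PG_z)^n$ into an average of convolutions. Their norms grow at exponential rate at most $\kappa$, whatever the Jacobians are, so the second factor in (4) is invertible. Third, a contour integral converts this resolvent bound into bounds on $U^n$.

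### 3.3 A Counterexample with Lipschitz Dynamics

Let $\Lambda$ be the $L^1(\mathbb R^d)$ norm of the function with Fourier transform $1/(1+|\xi|^p)$.

**Theorem 3.3.** *Let $X=\mathbb T^d$ with $d\ge2$, let the data be uniform, and let the kernel have order $p$. Then $\Lambda>1$, and the following hold for every $\gamma\in(1/\Lambda,1)$.*

- *There are a deterministic Lipschitz transition map, $C^\infty$ except at one point, and a $C^\infty$ reward such that $\|Q_n-q_\pi\|$ grows exponentially for every window $m\ge1$.*
- *For each $m_0$, there are a deterministic $C^\infty$ transition map and a $C^\infty$ reward with exponential divergence for every $m\le m_0$. The Lipschitz constants of these maps are bounded independently of $m_0$.*

*In all these tasks, every trajectory reaches a common absorbing point within two steps.*

The construction sends the positive and negative lobes of the smoothing kernel to different successors, which defeats the cancellation. A Lipschitz map can do this at infinitely many scales. On the tasks in the second statement, ordinary TD diverges, while Theorem 3.1 shows that all sufficiently long windows converge.

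## 4 Learning with a Finite Network and a Finite Dataset

Let $\mathcal D=\{(x_j,r_j,x_j')\}$ contain $n_{\mathcal D}$ independent transitions, with $x_j\sim\rho$, $|r_j|\le1$ and $\mathbb E[r_j\mid x_j]=r(x_j)$. The network (1) is trained on the same dataset at every step:
$$W_{t+1}=W_t+\frac{\eta}{n_{\mathcal D}}\sum_j\Big(r_j+\gamma q(x_j';W_{m\lfloor t/m\rfloor})-q(x_j;W_t)\Big)\nabla_Wq(x_j;W_t).\tag{5}$$
The successors $x_j'$ need not be training inputs.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold, and fix $\eta\le1$ and $m\ge\bar m$. There is a constant $C$, independent of $n$, $N$, $n_{\mathcal D}$ and $\delta\in(0,1/2)$, with the following property. Let $T=nm$ and define*

- *the optimization error $\epsilon_{\rm opt}=\|Q_n-q_\pi\|_Y$, which is bounded in Theorem 3.1;*
- *the statistical error $\epsilon_{\rm stat}=CT^3\sqrt{\log(1/\delta)/n_{\mathcal D}}$;*
- *the width error $\epsilon_{\rm width}=CT^5\sqrt{\log(1/\delta)/N}$.*

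*If $\epsilon_{\rm stat}+\epsilon_{\rm width}\le1$, then with probability at least $1-\delta$,*
$$\|q(\cdot;W_T)-q_\pi\|_Y\le\epsilon_{\rm opt}+\epsilon_{\rm stat}+\epsilon_{\rm width}.$$

Hence (5), with a fixed window and early stopping, is uniformly consistent on $Y$. For a given task with a Hölder value function, accuracy $\epsilon$ needs $O(\epsilon^{-(d+1)/\beta})$ steps, with width and sample size polynomial in $1/\epsilon$. We have not optimized the powers of $T$.

## 5 Offline Control with Target Q-learning

Let $X=\mathcal S\times\mathcal A$ with $\mathcal A$ finite. For a temperature $\alpha>0$, put $Vq(s)=\alpha\log\sum_a e^{q(s,a)/\alpha}$. For $\alpha=0$, put $Vq(s)=\max_aq(s,a)$. Let $\mathcal Tq(x)=r(x)+\gamma\,\mathbb E[Vq(s')\mid x]$, and let $q^*$ be its fixed point. The expected update is
$$q_{t+1}=q_t+\eta K\big(\mathcal Tq_{m\lfloor t/m\rfloor}-q_t\big),\qquad q_0=0,\qquad Q_n=q_{nm}.$$
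Write $\operatorname{gap}(s)$ for the difference between the two largest entries of $q^*(s,\cdot)$.

**Theorem 5.1.** *Let the kernel have order $p$, and suppose that*

- *$s'=F(x)$, where the law of $F\in C^1(X,\mathcal S)$ is continuous in $x$ in total variation;*
- *$s'$ lies almost surely in a closed set $Y_{\mathcal S}$, and $\rho$ is continuous and positive near $Y=Y_{\mathcal S}\times\mathcal A$;*
- *$q^*$ is $\beta$-Hölder, with $0<\beta\le1$ and $\beta<p/2$;*
- *either $\alpha>0$, or $\alpha=0$ and $\sup_x\Pr(\operatorname{gap}(s')\le u\mid x)\le C'u^\theta$ for some $C'$ and $\theta\in(0,1]$ and all $u>0$.*

*Then there are $\bar m$ and $B$ such that, for all $m\ge\bar m$ and $n\ge0$,*
$$\|Q_n-q^*\|_Y\le B(n+1)^{-\beta/p}.$$

Soft Q-learning thus converges from the zero initialization at every positive temperature. Its limit is within $\gamma\alpha\log|\mathcal A|/(1-\gamma)$ of the optimal action values. The behavior policy need not be close to a greedy policy.

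## 6 Related Work

The closest work is Che et al. (2024), whose algorithm and window-by-window formulation we adopt. Other analyses show that long windows converge when the projected fixed-point iteration satisfies a stability condition (Fellows et al., 2023; Asadi et al., 2023; Wu et al., 2025; Lee, 2026). Adding regularization, projection or truncation gives stability at the price of a bias or an approximation term (Zhang et al., 2021; Chen et al., 2023). Theorem 3.1 derives stability from regularity of the task.

Analyses of neural TD in the kernel regime use on-policy data (Cai et al., 2019; Ke et al., 2024). Their counterparts for Q-learning (Cai et al., 2019; Xu & Gu, 2020) use a condition, in the style of Melo et al. (2008), that compares the behavior policy with greedy policies. Settai et al. (2026) treat noisy mean-field dynamics when relaxation toward the frozen target dominates the sensitivity of that target. Bounds for fitted value iteration rely on concentrability and on an accurate regression in each round (Munos & Szepesvári, 2008; Fan et al., 2020). Mou (2026) obtains stability from ellipticity of diffusion dynamics, using a Sobolev proximal algorithm. Our result needs no transition noise.

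Classical guarantees in the supremum norm require a non-expansive approximator, such as an averager (Gordon, 1995; Ormoneit & Sen, 2002; see also Wang, 2026). The equivalent kernels considered here have negative lobes when $d\ge2$.

Several of our tools come from other areas. Equivalent kernels are due to Silverman (1984). Freezing coefficients and checking Fourier multipliers is the von Neumann approach to difference schemes. The growth of powers of one signed kernel is studied by Thomée (1965) and Diaconis & Saloff-Coste (2014), whereas we need a bound that is uniform over products of arbitrary linear images. The final contour argument is the standard one for Ritt operators (Nagy & Zemánek, 1999; Lyubich, 1999). The link between the singularity of a ReLU kernel and its spectrum appears in Bietti & Bach (2021), and the finite-width comparison follows the activation-pattern argument of Du et al. (2019).

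## 7 Conclusion

For wide ReLU networks, a fixed target window stabilizes off-policy evaluation on every task with continuously differentiable dynamics and covered successors. The same statement is false for Lipschitz dynamics. The analysis is confined to the kernel regime, and its rates deteriorate with dimension. The threshold $\bar m$ comes from a compactness argument and is not explicit. Theorem 3.3 shows that it depends on the dynamics through more than their Lipschitz constant. Quantitative thresholds, feature learning, and the hard maximum without a margin condition remain open.

## A Appendix

Function spaces are complexified when needed. Operators are identified with their kernels, so they also act on bounded Borel functions. We use $\hat g(\xi)=\int e^{i\xi\cdot u}g(u)\,du$. Distances within a torus are the flat ones, and points in different tori are at distance $\pi\sqrt d$. Constants $C$ may change from line to line.

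### A.1 The ReLU Tangent Kernel

*Proof of Proposition 2.4.* Put $t(x)=\frac12+\frac1{2d}\sum_i\cos x_i\in[0,1]$, so that $\phi(x)^\top\phi(y)=t(x-y)$. On one torus,
$$k(x,y)=\phi(x)^\top\phi(y)\,\Pr\big(w^\top\phi(x)>0,\ w^\top\phi(y)>0\big)=k_0(x-y),\qquad k_0=\frac{t(\pi-\arccos t)}{2\pi}.$$
The Taylor coefficients of $t(\pi/2+\arcsin t)$ are nonnegative and summable, and infinitely many are positive. The function $t(x)^l$ has nonnegative Fourier coefficients, which are positive at all frequencies with $|j|_1\le l$. Hence every Fourier coefficient of $k_0$ is positive.

The function $k_0$ is smooth away from $0$. Near $t=1$, $\arccos t$ equals $\sqrt{2(1-t)}$ times an analytic function with value one at $t=1$. Therefore, near $x=0$,
$$k_0(x)=\frac{t(x)}2-\frac{|x|}{2\pi\sqrt{2d}}+k_1(x),\qquad|\partial^\alpha k_1(x)|\le C_\alpha|x|^{3-|\alpha|}.$$

Choose an even $\chi\in C_c^\infty((-2\pi,2\pi)^d)$ whose $2\pi\mathbb Z^d$-translates sum to one, and let $\sigma=\widehat{\chi k_0}$. Its values on $\mathbb Z^d$ are the eigenvalues of $K_0$. Away from the origin, the Fourier transform of $-|x|$ is a positive multiple of $|\xi|^{-d-1}$. The cutoff and the smooth terms change this by a rapidly decreasing function. A smooth dyadic piece of $k_1$ at $|x|\asymp2^{-l}$ contributes at most $C2^{-l(d+3+|\alpha|)}(1+2^{-l}|\xi|)^{-J}$ to $|\partial^\alpha\sigma|$, for any $J$. These contributions sum to $O(|\xi|^{-d-3-|\alpha|})$.

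Thus $|\partial^\alpha\sigma|\le C_\alpha(1+|\xi|)^{-d-1-|\alpha|}$, and $|\xi|^{d+1}\sigma(\xi)$ has a positive limit. The set $\{\sigma\le0\}$ is compact and disjoint from $\mathbb Z^d$. Add to $\sigma$ an even $C_c^\infty$ function that vanishes on $\mathbb Z^d$ and makes the sum positive. The reciprocal of the sum is the required $\ell$. ∎

### A.2 Proof of Target TD Convergence

Fix $0<\beta\le1$ with $\beta<p/2$, and put $a=\beta/p<1/2$ and $b=p/2+\beta<p$. Let $L^1_b$ be the convolution algebra with norm $\int(1+|u|)^b|g(u)|\,du$. For a family $(g_x)_{x\in X}$ of finite complex measures on $\mathbb R^d$, define
$$\operatorname{Op}_h(g)f(x)=\int f(x+hu)\,g_x(du).$$

The first three lemmas approximate $G_z$ by such an operator.

**Lemma A.1.** *Let $\hat e^h(\xi)=1/(1+h^p\ell(\xi/h))$ and $\hat e^0(\xi)=1/(1+c|\xi|^p)$. Then $e^h\to e^0$ in $L^1_b$ as $h\to0$.*

*Proof.* Suppose that a function is supported in $|\xi|\le2s$ and that its derivatives of order $j\le d+p+2$ are bounded by $\delta s^{-j}$. Integration by parts bounds its inverse transform by $C\delta s^d(1+s|u|)^{-d-p-1}$. The inverse transform therefore has $L_b^1$ norm at most $C\delta\max(1,s^{-b})$.

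Take a smooth dyadic partition of unity $(\chi_j)$, with $\chi_j$ supported in $|\xi|\asymp2^j$. Choose $j_0\le0$ with $2^{j_0}\asymp h$, and write
$$\hat e^h=\chi_{\le0}+\chi_{\le j_0}(\hat e^h-1)+\sum_{j_0<j\le0}\chi_j(\hat e^h-1)+\sum_{j>0}\chi_j\hat e^h .$$
We have $h^p\ell(\xi/h)\asymp(h+|\xi|)^p$, and its derivatives of order $j$ are $O((h+|\xi|)^{p-j})$. The second term thus contributes $O(h^{p-b})$ to the $L^1_b$ norm. The terms of the two sums contribute $O(2^{j(p-b)})$ and $O(2^{-jp})$ respectively, uniformly in $h$.

Each fixed dyadic piece converges pointwise with all derivatives uniformly bounded, so it converges smoothly. Dominated convergence over $j$ completes the proof. ∎

Let $R_\mu=K(\mu+K)^{-1}$ and $\Sigma=\{\mu\ne0:|\arg\mu|\le3\pi/4\}$. Choose a continuous positive function $\tilde\rho$ on $X$ that equals $\rho$ near $Y$. For $\omega\in\Sigma$, define $g^\omega$ by
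$$\hat g^\omega_x(\xi)=\frac{\tilde\rho(x)}{\tilde\rho(x)+c\,\omega|\xi|^p}.$$

**Lemma A.2.** *The map $\omega\mapsto g^\omega$ is continuous and bounded from $\Sigma$ to $C(X,L^1)$. For each $\omega\in\Sigma$,*
$$\lim_{h\to0}\|R_{h^p\omega}-\operatorname{Op}_h(g^\omega)\|_Y=0 .$$
*Moreover, for all $\mu\in\Sigma$,*
$$\|R_\mu\|\le C|\mu|^{-1/2},\qquad\|R_\mu\|_Y\le C,\qquad\|f-R_\mu f\|_Y\le C|\mu|^a\|f\|_\beta .\tag{6}$$

*Proof.* Let $\iota$ be the natural map from the reproducing kernel Hilbert space $\mathcal H$ of $k$ to $L^2(\rho)$. Then $R_\mu f=\iota^*(\mu+\iota\iota^*)^{-1}f$. Its $\mathcal H$ norm is at most $\|f\|\sup_{t\ge0}\sqrt t/|\mu+t|\le C|\mu|^{-1/2}\|f\|$. The $\mathcal H$ norm controls the supremum norm, which proves the first bound.

*Positive density.* Put $\tilde K=K_0\tilde\rho$ and $\tilde R_\mu=\tilde K(\mu+\tilde K)^{-1}$. We use the submultiplicative norm
$$\|B\|_{(h)}=\sup_x\int\big(1+\operatorname{dist}(x,y)/h\big)^b\,|B(x,dy)| .$$
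Let $\mathfrak B=C(X,\mathbb C\delta_0\oplus L_b^1)$, with convolution at each $x$ as the product. For $g,g'\in\mathfrak B$ we have $\|\operatorname{Op}_h(g)\|_{(h)}\le\|g\|_{\mathfrak B}$ and
$$\|\operatorname{Op}_h(g)\operatorname{Op}_h(g')-\operatorname{Op}_h(g*g')\|_{(h)}\le\sup_x\int(1+|u|)^b\,\|g'_{x+hu}-g'_x\|\,|g_x|(du)\longrightarrow0 .\tag{7}$$
The norm inside the integral is that of $\mathbb C\delta_0\oplus L_b^1$. The convergence is uniform over compact sets of $g$ and $g'$, by tightness and equicontinuity.

Comparing Fourier multipliers gives $E_h:=K_0(h^p+K_0)^{-1}=\operatorname{Op}_h(e^h)$. For $\mu=h^p\omega$, put
$$B_h=(h^p+K_0)^{-1}(\mu+\tilde K)=\omega(I-E_h)+E_h\tilde\rho .$$
By Lemma A.1 and (7), $\|B_h-\operatorname{Op}_h(v)\|_{(h)}\to0$, where $v_x=\omega(\delta_0-e^0)+\tilde\rho(x)e^0$. Each $\hat v_x(\xi)$ is a convex combination of $\omega$ and $\tilde\rho(x)$, so it is nonzero.

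The weighted Wiener lemma (Gelfand et al., 1964) states that $\omega\delta_0+f$, with $f\in L^1_b$, is invertible in $\mathbb C\delta_0\oplus L^1_b$ if $\omega\ne0$ and $\omega+\hat f$ has no zero. Hence $v$ is invertible in $\mathfrak B$, and its inverse is continuous in $\omega$. By (7) and a Neumann series, $\|B_h^{-1}-\operatorname{Op}_h(v^{-1})\|_{(h)}\to0$, uniformly for $\omega$ in compact subsets of $\Sigma$.

Now
$$\tilde R_\mu=B_h^{-1}E_h\tilde\rho,\qquad I-\tilde R_\mu=\omega B_h^{-1}(I-E_h),\qquad g^\omega=\tilde\rho\;v^{-1}*e^0 .$$
Also $\|(I-E_h)f\|\le Ch^\beta\|f\|_\beta$, because $\hat e^h(0)=1+O(h^p)$ and $e^h$ is bounded in $L^1_b$. Uniformly on compact sets of $\omega$, we obtain
$$\|\tilde R_\mu-\operatorname{Op}_h(g^\omega)\|_{(h)}\to0,\qquad\|f-\tilde R_\mu f\|\le Ch^\beta\|f\|_\beta .$$
The formula for $g^\omega$ shows continuity in $\omega$. Its $L^1$ norm is bounded because changing $|\omega|$ only dilates it.

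*General density.* The resolvent identity gives
$$R_\mu-\tilde R_\mu=\tilde R_\mu\,(\rho/\tilde\rho-1)\,(I-R_\mu).$$
The middle factor is bounded and vanishes within a fixed distance of $Y$. Since $\|\tilde R_\mu\|_{(h)}\le C$, it follows that $\|R_\mu-\tilde R_\mu\|_Y\le Ch^bh^{-p/2}=Ch^\beta$. This proves the stated limit. Taking $|\omega|=1$ proves the remaining bounds in (6) for small $|\mu|$. For other $\mu$, they follow from the first bound. ∎

Fix $\varepsilon\in(0,1/10]$ such that $\kappa=(1+\varepsilon)/(1-\varepsilon)<1/\gamma$, and let
$$D=\{z:|z|+\varepsilon|1-z|\le1\},\qquad\Omega=\{z\ne1:|z|+\varepsilon|1-z|\ge1\}.$$
The spectrum of $A$ lies in $(0,1]$, so $G_z$ is defined on $\Omega$. Put
$$\lambda=\frac{|z-1|}{|z|\,m\eta}.$$
On $\Omega$ we have $|z|\ge1/\kappa$, and hence $\lambda\le C\min(1,|z-1|)/m$.

**Lemma A.3.**

*(i) Uniformly in $m\ge1$ and $z\in\Omega$, we have $\|zG_z\|_Y\le C$ and $\|f-zG_zf\|_Y\le C\lambda^a\|f\|_\beta$.*

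*(ii) Let $z_i\in\Omega$ and $m_i\to\infty$, and put $h_i=\lambda_i^{1/p}$. Along a subsequence, $\|G_{z_i}-\operatorname{Op}_{h_i}(g)\|_Y\to0$ for some $g\in C(X,L^1)$ with $\sup_{x,\xi}|\hat g_x(\xi)|\le\kappa$.*

*(iii) For fixed $m$, $\|G_z-R_\lambda\|_Y\to0$ as $z\downarrow1$ along the real axis.*

*Proof.* We have $G_z=H(K)$, where $H(t)=(1-w)/(z-w)$ and $w=(1-\eta t)^m$. On the closed sector $\mathcal V=\{|t|\le1/\eta,\ |\arg t|\le\pi/4\}$, we have $|1-\eta t|\le1-\eta|t|/5$. Summing a geometric series gives
$$|1-w|\le\min\{m\eta|t|,\ 5(1-|w|)\},\qquad|w|\le e^{-m\eta|t|/5}.$$
If $1-|w|\ge\vartheta|1-w|$ and $z\in\Omega$, then
$$|z-w|\ge|z|-|w|\ge\vartheta|1-w|-\varepsilon|1-z|\ge(\vartheta-\varepsilon)|1-w|-\varepsilon|z-w| .$$
Taking $\vartheta=1$ shows that $|H|\le\kappa$ on $[0,1/\eta]$. Taking $\vartheta=1/5$ shows that $|1-w|$, and therefore also $|z-1|$ and $|z||1-w|$, are at most $C|z-w|$ on $\mathcal V$. Consequently,
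$$|zH(t)|\le\frac{C|t|}\lambda,\qquad|zH(t)-1|=\frac{|z-1||w|}{|z-w|}\le C\frac{|z-1|}{|z|}\frac{|w|}{1-|w|}\le\frac{C\lambda}{|t|}.$$
The rational function $\psi(\omega)=zH(\lambda\omega)-\omega/(1+\omega)$ thus has no pole on $\mathcal V/\lambda$, and satisfies $|\psi(\omega)|\le C\min(|\omega|,|\omega|^{-1})$ there.

Apply Cauchy's formula to $\psi(K/\lambda)$. Using $(\omega-K/\lambda)^{-1}=\omega^{-1}(I-R_{-\lambda\omega})$ and $\oint\psi(\omega)\,d\omega/\omega=0$, we get
$$zG_z=R_\lambda-\frac1{2\pi i}\oint_{\partial(\mathcal V/\lambda)}\psi(\omega)R_{-\lambda\omega}\frac{d\omega}\omega .\tag{8}$$
The contour may pass through $0$, because a detour of radius $\delta$ contributes $O(\delta^{1/2})$ by (6). On the two rays, $-\lambda\omega\in\Sigma$. On the arc, $\lambda\omega$ ranges over a fixed compact set outside the spectrum, so the bounds (6) hold there too, and the arc contributes $O(\lambda)$.

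Formula (8) gives the first bound in (i). The formula remains true when $zG_z$ and each $R$ are replaced by $I-zG_z$ and $I-R$. Since $\int_0^\infty\min(s,s^{-1})s^{a-1}ds<\infty$, the second bound follows.

For (ii) and (iii), write $1-1/z=\tau\zeta$ with $\tau>0$ and $|\zeta|=1$. Then
$$zH(\lambda\omega)=\frac{(1-w)/\tau}{(1-w)/\tau+\zeta w},\qquad w=(1-\tau\omega/m)^m .$$
The denominator has modulus $|z-w|/|z-1|\ge1/C$. In case (iii), $\zeta=1$ and $\tau\to0$, so $\psi\to0$ pointwise. Dominated convergence in (8) proves (iii).

In case (ii), pass to a subsequence on which $\tau_i$ and $\zeta_i$ converge. Then $1/z_i$ has a limit $z_*$, and the last display shows that $\psi_i$ has a pointwise limit $\psi_*$ on both rays. Define
$$g=z_*\Big(g^1-\frac1{2\pi i}\int_{\text{rays}}\psi_*(\omega)\,g^{-\omega}\frac{d\omega}\omega\Big)\in C(X,L^1).$$
Lemma A.2 and dominated convergence give $\|G_{z_i}-\operatorname{Op}_{h_i}(g)\|_Y\to0$. For $\xi\ne0$, put $\sigma=\tilde\rho(x)/(c|\xi|^p)$. Formula (8), with the scalar $\lambda_i\sigma$ in place of $K$, gives $\hat g_x(\xi)=\lim_iH_i(\lambda_i\sigma)$. This limit has modulus at most $\kappa$, and continuity covers $\xi=0$. ∎

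Letting $z\to\infty$ in (i) gives, for every integer $t\ge1$,
$$\|(I-\eta K)^t\|_Y\le C,\qquad\|(I-\eta K)^tf\|_Y\le Ct^{-a}\|f\|_\beta .\tag{9}$$

The next two lemmas establish the cancellation across backups. For a matrix $J$, let $J_\#g$ be the image of the measure $g(u)\,du$ under $u\mapsto Ju$. For $\mathcal G\subset L^1(\mathbb R^d)$, let
$$\Lambda_n(\mathcal G)=\sup\big\|(J_1)_\#g_1*\cdots*(J_n)_\#g_n\big\|_{TV},$$
where the supremum is over all $g_j\in\mathcal G$ and all real $d\times d$ matrices $J_j$.

**Lemma A.4.** *If $\mathcal G$ is compact in $L^1$ and $|\hat g|\le\kappa$ for all $g\in\mathcal G$, then $\limsup_n\Lambda_n(\mathcal G)^{1/n}\le\kappa$.*

*Proof.* Fix $\delta>0$. Choose a finite set $\mathcal G'$ of functions with transforms in $C_c^\infty$, such that every element of $\mathcal G$ is within $\delta$ of an element of $\mathcal G'$ in $L^1$, and conversely. These transforms are bounded by $\kappa+\delta$ and supported in a common ball of radius $R$.

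Consider a convolution $\upsilon$ of $l\le n$ measures $(J_j)_\#g_j'$ with $g'_j\in\mathcal G'$. It is supported on the range $E$ of $\sum_jJ_jJ_j^\top$. An invertible linear map of $E$ preserves total variation, so we may assume that $\sum_jJ_jJ_j^\top$ is the identity on $E$. Then $\|J_j\|\le1$. On $E$, the transform
$$\hat\upsilon(\xi)=\prod_j\hat g_j'(J_j^\top\xi)$$
is supported where $|\xi|^2=\sum_j|J_j^\top\xi|^2\le nR^2$. By the product rule, its derivatives of order at most $d$ are bounded by $Cn^d(\kappa+\delta)^l$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|\upsilon\|_{TV}\le C\|\hat\upsilon\|_{H^d(E)}\le Cn^{2d}(\kappa+\delta)^l .$$
The final bound is immediate if $E=\{0\}$.

For general $g_j\in\mathcal G$, write $g_j=g_j'+(g_j-g_j')$ and expand. Convolution is commutative, so
$$\Lambda_n(\mathcal G)\le Cn^{2d}\sum_{l=0}^n\binom nl(\kappa+\delta)^l\delta^{n-l}=Cn^{2d}(\kappa+2\delta)^n .$$
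Take $n$-th roots, let $n\to\infty$, and then let $\delta\to0$. ∎

**Lemma A.5.** *Let $g\in C(X,L^1)$ and $\mathcal G=\{g_x:x\in X\}$. Under Assumption 2.1, for each fixed $n$,*
$$\limsup_{h\to0}\|(P\operatorname{Op}_h(g))^n\|\le\Lambda_n(\mathcal G).$$

*Proof.* Let $\|f\|\le1$. Put $x_0=y_0=x$, $x_j=F_j(x_{j-1})+hu_j$ and $y_j=F_j(y_{j-1})$. Then
$$(P\operatorname{Op}_h(g))^nf(x)=\int f(x_n)\prod_{j=1}^n\nu_{x_{j-1}}(dF_j)\,g_{F_j(x_{j-1})}(u_j)\,du_j .$$
All estimates below are uniform in $x$ and $f$.

The family $\{\nu_x\}$ is compact in total variation, so it is uniformly tight on the Polish space $C^1(X,X)$. The family $\mathcal G$ is also uniformly tight. Given $\delta>0$, we may therefore restrict each $F_j$ to a compact subset of $C^1$ and each $u_j$ to a ball, at total cost at most $\delta$.

On this restricted set, $\operatorname{dist}(x_j,y_j)=O(h)$. By uniform continuity of $\nu$ and $g$, replacing the integration kernels one at a time by $\nu_{y_{j-1}}(dF_j)\,g_{y_j}(u_j)\,du_j$ costs $o(1)$. The derivatives of the maps $F_j$ are bounded and equicontinuous, so
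$$x_n=y_n+h\Big(\sum_{j=1}^nJ_ju_j+o(1)\Big),\qquad J_j=DF_n(y_{n-1})\cdots DF_{j+1}(y_j),\qquad J_n=I .$$
The remainder does not depend on $u_n$. After restoring the full range of $u_n$, we can absorb the remainder by translating $u_n$. This costs $o(1)$, because translations are uniformly continuous on the compact set $\mathcal G\subset L^1$. No modulus of continuity of $f$ is used.

Finally, remove the other restrictions. Up to $O(\delta)+o(1)$, the integral equals
$$\int\Big[\int f(y_n+hv)\,\big((J_1)_\#g_{y_1}*\cdots*(J_n)_\#g_{y_n}\big)(dv)\Big]\prod_{j=1}^n\nu_{y_{j-1}}(dF_j).$$
The outer integral is against a probability measure, so the modulus is at most $\Lambda_n(\mathcal G)$. ∎

**Proposition A.6.** *There is $\bar m$, independent of $\beta$, such that uniformly in $m\ge\bar m$ and $n\ge0$,*
$$\|U^n\|_Y\le C,\qquad\|U^nS\|_Y\le\frac C{n+1},\qquad\|U^nf\|_Y\le C\Big(\frac{\|f\|}{n+1}+\frac{\|f\|_\beta}{(m(n+1))^a}\Big).$$

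*Proof.* Assumption 2.2 gives $\|Pf\|\le\|f\|_Y$. We first claim that, for some $\bar m$, the inverses $(I-\gamma PG_z)^{-1}$ exist and are uniformly bounded over $m\ge\bar m$ and $z\in\Omega$.

Otherwise, there are $m_i\to\infty$ and $z_i\in\Omega$ for which the inverse does not exist or has norm greater than $i$. Take the subsequence and the kernel $g$ from Lemma A.3(ii). The operators $B_i=\gamma PG_{z_i}$ are uniformly bounded, and $\|B_i-\gamma P\operatorname{Op}_{h_i}(g)\|\to0$. Since $\gamma\kappa<1$, Lemma A.4 gives an $l$ with $\gamma^l\Lambda_l(\{g_x\})<1/2$. By Lemma A.5, $\|B_i^l\|\le1/2$ for large $i$. Then
$$(I-B_i)^{-1}=(I+B_i+\dots+B_i^{l-1})(I-B_i^l)^{-1}$$
is uniformly bounded. This contradiction proves the claim.

The identity $(I-\gamma G_zP)^{-1}=I+\gamma G_z(I-\gamma PG_z)^{-1}P$ now gives $\|(I-\gamma G_zP)^{-1}f\|_Y\le C\|f\|_Y$. Also,
$$(z-A)^{-1}=\frac{I-G_z}{z-1}=G_z+\frac{I-zG_z}{z-1}.$$
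By (4) and Lemma A.3(i), $z-U$ is invertible on $\Omega$, and
$$\begin{gathered}\|(z-U)^{-1}\|_Y\le\frac C{|z-1|},\qquad\|(z-U)^{-1}S\|_Y\le C,\\ \|(z-U)^{-1}f\|_Y\le C\|f\|+Cm^{-a}|z-1|^{a-1}\|f\|_\beta .\end{gathered}\tag{10}$$

Let $\Gamma$ be the boundary of $D\cup\{|z-1|\le1/(n+1)\}$. It lies in $\Omega$ and surrounds the spectrum of $U$. On $\Gamma$, we have $|z-1|\ge1/(n+1)$ and $|z|^n\le Ce^{-\varepsilon(n+1)|z-1|}$. Since $D$ is convex, the part of $\Gamma$ within distance $s$ of $1$ has length $O(s)$. Summing over dyadic distances gives
$$\oint_\Gamma|z|^n|z-1|^{\vartheta-1}|dz|\le C(n+1)^{-\vartheta},\qquad0\le\vartheta\le1 .$$
Insert (10) into $U^n=\frac1{2\pi i}\oint_\Gamma z^n(z-U)^{-1}dz$, and use $\vartheta=0$, $1$ and $a$. ∎

*Proof of Theorem 3.1.* Iterating (2) over one window gives $Q_{n+1}=AQ_n+S(r+\gamma PQ_n)$. Hence $Q_n-q_\pi=-U^nq_\pi$. Proposition A.6 gives the uniform bound and (3). Hölder functions are dense in $C(X)$ and $\sup_n\|U^n\|_Y<\infty$, so $\|U^nf\|_Y\to0$ for every continuous $f$. ∎

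### A.3 Proof of Divergence

*Proof of Theorem 3.3.* Take $Y=X$ and $\tilde\rho=\rho$. The kernel $g=g^1$ is independent of $x$, real, even and bounded, with $\int g=1$ and $\|g\|_{L^1}=\Lambda$. Since $p>d\ge2$, we have $1-\hat g(\xi)=o(|\xi|^2)$. If $g$ were nonnegative, Fatou's lemma would force its second moment to vanish, which is impossible for a density. Hence $\Lambda>1$.

*The dynamics.* As $|v|\to\infty$,
$$\int\big(g(u-v)-g(u)\big)_+du=\tfrac12\|g(\cdot-v)-g\|_{L^1}\to\Lambda>1/\gamma .$$
Write $g_s(u)=s^{-d}g(u/s)$. A ray has measure zero, so we can choose $v\ne0$ and a compact set $E$ disjoint from the ray $[0,\infty)v$ such that
$$\theta(s)=\gamma\int_E\big(g_s(u-v)-g_s(u)\big)du$$
satisfies $\theta(1)>1$. Since $\theta(s)\to0$ as $s\to\infty$, there is $s_1>1$ with $\theta(s_1)<1$. Choose $\delta\in(0,1)$ with
$$\frac{2\Lambda\delta}{1-\delta}<\min\{\theta(1)-1,\ 1-\theta(s_1)\}.$$

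Take $\chi\in C_c^\infty(\mathbb R^d;[0,1])$, supported away from the ray and equal to one on $E$, with $2\|g\|_\infty|\operatorname{supp}\chi\setminus E|<\delta$. Choose $h_j\downarrow0$ with $h_{j+1}/h_j\to0$ so that the sets $h_j\operatorname{supp}\chi$ are disjoint. Take $h_1$ small enough that these sets and the segment $L=[0,h_1]v$ lie in $(-1,1)^d$. On $[-\pi,\pi)^d$, define
$$F(x)=\sum_jh_j\,\chi(x/h_j)\,v .$$
This map is continuous at $0$ and smooth elsewhere with bounded derivative, so it is Lipschitz. It takes values in $L$ and vanishes on $L$, so $F\circ F=0$.

*An unstable eigenvalue for each window.* Fix $m$. For large $j$ and $s\in[1,s_1]$, put $z=1/(1-m\eta(sh_j)^p)>1$, so that $\lambda=(sh_j)^p$. Lemmas A.2 and A.3(iii) give $\|G_z-\operatorname{Op}_{h_j}(g_s)\|\to0$ as $j\to\infty$, uniformly in $s$.

On the space of real continuous functions on $L$ that vanish at $0$, define
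$$\mathcal L_sf=\gamma\big[G_z(f\circ F)-G_z(f\circ F)(0)\big]\big|_L .$$
For $u\in E$, we have $f(F(h_ju))=f(h_jv)$. Outside $E$, the function $u\mapsto f(F(h_ju))$ on $\mathbb R^d$ is supported on three sets:

- the set $\operatorname{supp}\chi\setminus E$;
- the smaller copies of $\operatorname{supp}\chi$, which lie in a ball of radius $o(1)$;
- the larger copies and all periodic translates, whose distance from $L/h_j$ tends to infinity.

The last two sets contribute $o(1)\|f\|$ to $\mathcal L_sf$. For large $j$, it follows that
$$\mathcal L_sf=f(h_jv)\,b_s+\Delta_sf,\qquad b_s(h_jy)=\gamma\int_E\big(g_s(u-y)-g_s(u)\big)du,\qquad\|\Delta_s\|\le\delta .$$
Both $b_s$ and $\Delta_s$ are continuous in $s$, and $\|b_s\|\le2\Lambda$.

Put $f_s=(I-\Delta_s)^{-1}b_s$. Then $|f_s(h_jv)-\theta(s)|\le2\Lambda\delta/(1-\delta)$. By the intermediate value theorem, $f_s(h_jv)=1$ for some $s$. For this $s$, we have $\mathcal L_sf_s=f_s\ne0$.

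Let $\tilde f=\gamma G_z(f_s\circ F)$, which equals $f_s+\tilde f(0)$ on $L$. Because the data are uniform, $G_z1=c_0$ for a constant $c_0\in(0,1)$. The nonconstant function
$$f=\tilde f+\frac{\gamma c_0\tilde f(0)}{1-\gamma c_0}$$
satisfies $f=\gamma G_zPf$. By (4), $Uf=zf$.

*One reward for all windows.* The operator $U-I=-S(I-\gamma P)$ is compact, so $z$ is also an eigenvalue of the adjoint of $U$. Thus, for each $m$, there are $z_m>1$ and a nonzero continuous linear functional $\varphi_m$ such that
$$\varphi_m(Q_n-q_\pi)=-z_m^n\,\varphi_m\big((I-\gamma P)^{-1}r\big).$$
Since $C^\infty(X)$ is dense in $C(X)$, the smooth rewards that make the right side vanish form a proper closed subspace of $C^\infty(X)$. By Baire's theorem, some smooth reward avoids all these subspaces. This proves the first statement.

For the second statement, keep only the $j$-th term of $F$. If $j$ is large enough, the same argument applies to every $m\le m_0$. The Lipschitz constant is at most $|v|\,\|\nabla\chi\|_\infty$. ∎

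### A.4 Proof of the Value Prediction Error Bound

*Proof of Theorem 4.1.* Constants here may depend on $m$. Put $\epsilon_N=\sqrt{\log(1/\delta)/N}$ and $\epsilon_{\mathcal D}=\sqrt{\log(1/\delta)/n_{\mathcal D}}$.

We use two standard concentration bounds for $l$ i.i.d. samples. Each gives a deviation of at most $C\sqrt{\log(1/\delta)/l}$ with probability at least $1-\delta$. The first holds uniformly over a class of sets of fixed VC dimension (Vershynin, 2018, Section 8.3, together with the bounded differences inequality). The second holds for the mean of a bounded random variable in a Hilbert space (Pinelis, 1994).

Apply the first to slabs and to intersections of two half-spaces. Apply the second to $r_jk_{x_j}$, $k_{x_j}\otimes k_{x_j}$ and $k_{x_j}\otimes k_{x_j'}$, where $k_x=k(\cdot,x)$. With probability at least $1-\delta$, the following hold.

1. The tangent kernel at initialization is uniformly within $C\epsilon_N$ of $k$.
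2. For all $x$ and $s\ge0$, at most a fraction $s+C\epsilon_N$ of the initial units have $|w_i^\top\phi(x)|\le s$.
3. For all $f,f'\in\mathcal H$,
$$\Big\|\frac1{n_{\mathcal D}}\sum_j\big(r_j+\gamma f'(x_j')-f(x_j)\big)k_{x_j}-K(r+\gamma Pf'-f)\Big\|\le C\epsilon_{\mathcal D}\big(1+\|f\|_{\mathcal H}+\|f'\|_{\mathcal H}\big).$$

Write $\hat q_t=q(\cdot;W_t)$, let $\delta_{t,j}$ be the TD errors in (5), and let $\|\cdot\|_{\mathcal D}$ be the root mean square over the training inputs. Put $B=1+\sup_l\|Q_l\|_Y$. We show by induction on $t\le T$ that
$$\|\hat q_t\|_{\mathcal D}\le(B+2)t,\qquad\text{and}\qquad\|\hat q_t\|_Y\le B\ \text{ whenever }m\text{ divides }t.\tag{11}$$
Both bounds hold at $t=0$. Suppose that they hold through a step $t<T$.

*Linearization.* All labels so far are bounded by $B+1$, so the mean absolute TD error is at most $CT$. Through step $t+1$, each weight vector has therefore moved by at most $CT^2/\sqrt N$. By property 2, at any input, at most a fraction $CT^2\epsilon_N$ of the units have changed activation.

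Consider the contribution of sample $j$ to $\hat q_{t+1}(x)-\hat q_t(x)$. Units whose activations are unchanged at both $x$ and $x_j$ contribute exactly as in the initial tangent kernel. Each other unit contributes at most $\eta|\delta_{t,j}|/(Nn_{\mathcal D})$ in absolute value. With property 1, this gives
$$\hat q_{t+1}=\hat q_t+\frac\eta{n_{\mathcal D}}\sum_j\delta_{t,j}k_{x_j}+O(T^3\epsilon_N)\tag{12}$$
uniformly on $X$, and likewise at earlier steps.

The remainder is at most one if the constant in the theorem is large enough. The normalized Gram matrix has spectrum in $[0,1/2]$. Hence $\|\hat q_{t+1}\|_{\mathcal D}\le\|\hat q_t\|_{\mathcal D}+(B+1)+1$, which gives the first part of (11) at $t+1$.

*Comparison with the expected update.* Summing (12) shows that each iterate so far is uniformly within $CT^4\epsilon_N$ of a function with $\mathcal H$ norm at most $CT^2$. By property 3, the iterates satisfy (2) with additive perturbations $\xi_s$, where $\|\xi_s\|\le C(T^2\epsilon_{\mathcal D}+T^4\epsilon_N)$. For completed windows, $d_l=\hat q_{lm}-Q_l$ therefore satisfies
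$$d_{l+1}=Ud_l+\sum_{i<m}(I-\eta K)^{m-1-i}\xi_{lm+i},\qquad d_0=0 .$$
Proposition A.6 gives $\|d_l\|_Y\le C(T^3\epsilon_{\mathcal D}+T^5\epsilon_N)$. This is at most one by hypothesis, which closes the induction. Taking $l=n$ proves the theorem. ∎

### A.5 Proof of Q-learning Convergence

*Proof of Theorem 5.1.* Let $\pi^*$ be the softmax policy of $q^*$ if $\alpha>0$, and a greedy policy if $\alpha=0$. In the latter case, the margin condition makes ties at the successor a null event. In both cases, for each $x$, the policy $\pi^*$ is continuous at $F(x)$ for $\nu_x$-almost every $F$. By dominated convergence, the measures $\nu_x(dF)\,\pi^*(a'\mid F(x))$ are continuous in $x$ in total variation. The transition operator $P$ of $\pi^*$ thus satisfies Assumptions 2.1 and 2.2.

Write
$$\mathcal T(q^*+e)=q^*+\gamma Pe+\mathcal N(e).$$
If $\alpha>0$, the Hessian bound for log-sum-exp gives $\|\mathcal N(e)\|\le\|e\|_Y^2/(2\alpha)$, and we set $\theta=1$. If $\alpha=0$, the remainder at a successor is at most $2\|e\|_Y$, and it vanishes unless $\operatorname{gap}(s')\le2\|e\|_Y$. In either case, $\|\mathcal N(e)\|\le C\|e\|_Y^{1+\theta}$.

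The errors $e_n=Q_n-q^*$ satisfy $e_{n+1}=Ue_n+S\mathcal N(e_n)$. By Proposition A.6, there is $C_0$ such that, for all large $m$ and all $n$,
$$\|e_n\|_Y\le\frac{C_0}{(n+1)^a}+C_0\sum_{j<n}\frac{\|e_j\|_Y^{1+\theta}}{n-j}.\tag{13}$$

Choose $B>\max\{2C_0,\ \sup_n\gamma^n(n+1)^a\|q^*\|\}$. Suppose that $\|e_j\|_Y\le B(j+1)^{-a}$ for all $j<n$. Since $a(1+\theta)<1$, the second term of (13) is at most $CB^{1+\theta}(n+1)^{-a(1+\theta)}\log(n+2)$. This is at most $\frac B2(n+1)^{-a}$ for $n\ge n_0$, where $n_0$ does not depend on $m$. It therefore suffices to prove the desired bound for $n<n_0$ and all large $m$.

For each fixed $n$,
$$Q_n=\sum_{j<n}(A^j-A^{j+1})\,\mathcal TQ_{n-1-j}.$$
By (9) and the density of Hölder functions, $\|A^j\|_Y\le C$, and $\|A^jf\|_Y\to0$ as $m\to\infty$ for every $j\ge1$ and every continuous $f$. Also $\|\mathcal Tq-\mathcal Tq'\|\le\gamma\|q-q'\|_Y$. Induction on $n$ gives $\|Q_n-\mathcal T^n0\|_Y\to0$ as $m\to\infty$. Since
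$$\|\mathcal T^n0-q^*\|\le\gamma^n\|q^*\|<B(n+1)^{-a},$$
the finitely many initial bounds hold for all sufficiently large $m$. ∎
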